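# Bridges and the Strong Convexity of Variational Inference

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Variational inference replaces the entropy of a graphical model with a tractable surrogate, and the curvature of that surrogate controls how far the inferred marginals move when the model is perturbed. We measure curvature as follows.

**Definition 1.** Let $\mathcal S$ be convex, and let $\varphi:\mathcal S\to\mathbb R$ be differentiable at every point of $\mathcal S_0\subseteq\mathcal S$. We call $\varphi$ *$\kappa$-strongly convex at $\mathcal S_0$* if, for all $s\in\mathcal S_0$ and all $s'\in\mathcal S$,
$$\varphi(s')-\varphi(s)-\langle\nabla\varphi(s),s'-s\rangle\ge\tfrac\kappa2\|s'-s\|_2^2 .$$

Stability and learning guarantees deteriorate as $\kappa$ shrinks [11, 14], so one wants a modulus that is independent of the size of the model. Wainwright [14] proved that the negative tree-reweighted entropy is strongly convex, with a modulus that decays with the number of factors. London, Huang and Getoor [10, Proposition 1; see also 11] obtained a constant modulus under a weak-dependence hypothesis: the contraction coefficient $\vartheta$ between neighboring variables must be below $1/\Delta_T$, where $\Delta_T$ bounds the degrees of the trees. For a single tree, Shriver [13] proved a related transportation-entropy inequality, with good constants whenever $\vartheta^2$ times the maximal growth rate of the tree is below 1. On graphs with cycles, Watanabe and Fukumizu [16] showed that the Bethe free energy has a positive definite Hessian when correlations are weak. Heskes [4] and Loh and Wibisono [9] determined which counting numbers give ordinary convexity.

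We show that tree-reweighting needs weak dependence only because of *bridges*, the edges that lie on no cycle. We construct an explicit distribution over the spanning trees of any connected graph of maximum degree $\Delta$, with the following properties.

- On every 2-connected graph, the modulus is at least $(1-\vartheta)/(4\Delta)$ for **every** $\vartheta<1$ and any number of labels. On large regular graphs, this is optimal up to a universal constant.
- On every bridgeless graph, the modulus is at least $(1-\vartheta)/(16\Delta^2)$. The exponent of $\Delta$ is optimal.
- On any family of bounded degree, the modulus is $\Omega(1)$ if $\gamma\vartheta^2<1$, where $\gamma$ is the growth rate of the forest of bridges. If $\gamma\vartheta^2\ge1$, no tree distribution has modulus $\Omega(1)$.

The analyses in [10, 11, 14] bound one tree at a time and then average. That approach cannot give these results even with an optimal bound for trees, because the mixture can have a constant modulus while the modulus of every spanning tree tends to zero. We also determine the modulus of every convex counting number entropy, and hence of every prescribed tree distribution, to within a factor of $14/(1-\vartheta^2)$.

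## 2 Background and Notation

Let $G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes, degrees $d_v$ and maximum degree $\Delta$. Each node carries a variable $Y_v$ with $k\ge2$ labels. The *local marginal polytope* $\tilde{\mathcal M}$ consists of the vectors $\mu=((\mu_v)_{v\in\mathcal V},(\mu_e)_{e\in\mathcal E})$ of probability distributions such that $\mu_{\{u,v\}}$ has marginals $\mu_u$ and $\mu_v$. Given node and edge potentials $\theta$, which may depend on an observed input, a variational method maximizes $\theta\cdot\mu+H^{\mathbf c}(\mu)$ over $\tilde{\mathcal M}$. Here
$$H^{\mathbf c}(\mu)\triangleq\sum_v c_vH(\mu_v)+\sum_e c_eH(\mu_e),$$
$H$ is Shannon entropy in nats, and the coefficients $\mathbf c$ are the *counting numbers*. We write $\|\cdot\|_{\rm TV}$ for half the 1-norm.

**Definition 2.** For $\vartheta\in[0,1)$, let $\tilde{\mathcal M}_\vartheta$ be the set of strictly positive $\mu\in\tilde{\mathcal M}$ such that
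$$\|\mu_e(Y_v\mid Y_u=i)-\mu_e(Y_v\mid Y_u=i')\|_{\rm TV}\le\vartheta$$
for both directions of every edge $e=\{u,v\}$ and all labels $i,i'$. The *modulus* $\kappa(\mathbf c,\vartheta)$ is the largest $\kappa$ for which $-H^{\mathbf c}:\tilde{\mathcal M}\to\mathbb R$ is $\kappa$-strongly convex at $\tilde{\mathcal M}_\vartheta$.

On a tree, this is the contraction coefficient of [10]. Thus $\tilde{\mathcal M}_\vartheta$ contains the marginals, under every input, of every model with finite potentials and contraction at most $\vartheta$. Note that the second point in Definition 1 ranges over the whole polytope.

For $\mu\in\tilde{\mathcal M}_\vartheta$ and $\nu\in\tilde{\mathcal M}$, put
$$K_v\triangleq{\rm KL}(\nu_v\|\mu_v),\qquad \delta_v\triangleq\|\nu_v-\mu_v\|_{\rm TV},$$
and define $K_e$ and $\delta_e$ likewise. For $e=\{u,v\}$, the conditional divergence is $K_{v|u}\triangleq K_e-K_u\ge0$. With $\varphi=-H^{\mathbf c}$, the left side in Definition 1 equals $D\triangleq\sum_vc_vK_v+\sum_ec_eK_e$. Therefore
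$$\kappa(\mathbf c,\vartheta)=\inf_{\mu\in\tilde{\mathcal M}_\vartheta,\ \nu\ne\mu}\frac{2D}{\|\nu-\mu\|_2^2}.$$

An *orientation* of $\mathbf c$ consists of numbers $w_v\ge0$ for nodes and $w_{uv}\ge0$ for ordered adjacent pairs, such that $c_{\{u,v\}}=w_{uv}+w_{vu}$ and $c_u=w_u-\sum_vw_{uv}$. An orientation expresses $D$ as a sum of nonnegative terms:
$$D=\sum_vw_vK_v+\sum_{(u,v)}w_{uv}K_{v|u}.\tag{1}$$
Such decompositions into conditional entropies were used by Heskes [4] and by Globerson and Jaakkola [3].

## 3 Tree-Reweighting

Let $\rho$ be a distribution over the spanning trees of $G$. Write $\rho_e$ for the probability that the tree contains $e$, and $\rho_{\min}\triangleq\min_e\rho_e$. The tree-reweighted entropy $H^\rho$ [15] is the average of the tree entropies under $\rho$. Its counting numbers are $c_e=\rho_e$ and $c_v=1-\sum_{e\ni v}\rho_e$, and we denote its modulus by $\kappa(\rho,\vartheta)$.

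Rooting the trees gives an orientation [3]: $w_v$ is the probability that $v$ is the root, and $w_{uv}$ is the probability that $u$ is the parent of $v$. One rooted tree uses each edge in only one direction. A mixture can use both, and the two directions together supply curvature however strong the dependence is.

**Lemma 1.** *For $\mu\in\tilde{\mathcal M}_\vartheta$, $\nu\in\tilde{\mathcal M}$ and $e=\{u,v\}$,*
$$K_{v|u}+K_{u|v}\ge(1-\vartheta)\,\delta_e^2 .$$

We therefore seek a random rooted tree that uses edges in both directions with constant probability. The following classical ordering provides one.

**Fact 1** ([2, 7]). *If $\{s,t\}$ is an edge of a 2-connected graph, the nodes can be ordered in linear time so that $s$ is first, $t$ is last, and every other node has both an earlier and a later neighbor.*

Fix a root $o$. The edges of $G$ partition into *blocks*, each of which is a bridge or a maximal 2-connected subgraph with at least three nodes. The *top* of a block is its node nearest to $o$. Every node other than $o$ is a non-top node of exactly one block.

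Direct each bridge away from its top. In every other block, let $s$ be the top, let $t$ be a neighbor of $s$ in the block, apply Fact 1, and toss a fair coin.

- On heads, each $v\ne s$ takes a uniformly random earlier neighbor as its parent.
- On tails, $t$ takes $s$ as its parent, and each $v\notin\{s,t\}$ takes a uniformly random later neighbor.

In either case, following parents within the block leads to $s$. The result is thus a spanning tree rooted at $o$, and we call its distribution $\rho^\star$. This is a randomized form of the two-tree construction of Itai and Rodeh [5]. It depends on neither $\vartheta$ nor $k$, and its edge probabilities can be computed in linear time.

To describe the effect of the bridges, let $\ell(u,v)$ be the length of the path from $u$ to $v$ consisting of bridges, or $\infty$ if there is none. With the conventions $\vartheta^0=1$ and $\vartheta^\infty=0$, define
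$$\Lambda\triangleq\lambda_{\max}\Big(\big[\sqrt{d_ud_v}\;\vartheta^{\ell(u,v)}\big]_{u,v\in\mathcal V}\Big).$$
If $G$ is bridgeless, this matrix is diagonal and $\Lambda=\Delta$. Our main result is the following.

**Proposition 1.** *Let $\vartheta\in[0,1)$ and $k\ge2$.*

*(a) If $G$ is 2-connected, then $\kappa(\rho^\star,\vartheta)\ge\dfrac{1-\vartheta}{4\Delta}$.*

*(b) For every connected $G$,*
$$\frac{1-\vartheta}{16\Delta\Lambda}\le\kappa(\rho^\star,\vartheta)\le\sup_\rho\kappa(\rho,\vartheta)\le\frac4\Lambda .$$

*(c) For every connected $G$ and every $\rho$, $\ \kappa(\rho,\vartheta)\le2\big(1+n(1-\vartheta)\big)/|\mathcal E|$.*

The proof is in Appendix A. On a $\Delta$-regular graph with $n\ge1/(1-\vartheta)$, part (c) gives $\kappa\le8(1-\vartheta)/\Delta$, so part (a) is within a factor of 32 of the best possible. Letting $\vartheta\to1$ in (c) also shows that no tree distribution has a constant modulus on the entire polytope. Part (b) yields an exact threshold, including the critical case.

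**Proposition 2.** *Let $\mathcal G$ be a family of connected graphs of uniformly bounded degree, and let $\vartheta\in[0,1)$. Define*
$$N_j\triangleq\max_{G\in\mathcal G}\max_v|\{u:\ell(u,v)=j\}|,\qquad\gamma\triangleq\lim_{j\to\infty}N_j^{1/j}.$$
*If $\gamma\vartheta^2<1$, then $\inf_{G\in\mathcal G}\kappa(\rho^\star,\vartheta)>0$. If $\gamma\vartheta^2\ge1$, then $\inf_{G\in\mathcal G}\sup_\rho\kappa(\rho,\vartheta)=0$.*

For the family of all trees of degree at most $\Delta$, the condition is $(\Delta-1)\vartheta^2<1$. This is the Kesten–Stigum condition, which Shriver [13] found for concentration on trees. Proposition 2 says that, in a general graph, edges on cycles make no contribution to the threshold.

Three examples, verified in Appendix F, complement these statements.

1. *Mixing is essential.* There are bridgeless graphs with $\Delta=4$ in which the moduli of all spanning trees tend to zero for $\vartheta>2^{-1/4}$, although $\kappa(\rho^\star,\vartheta)\ge(1-\vartheta)/256$.
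2. *The choice of mixture matters.* There are 2-connected graphs with $\Delta=3$ on which the modulus of the uniform distribution over spanning trees tends to zero for $\vartheta>2^{-1/2}$, although $\kappa(\rho^\star,\vartheta)\ge(1-\vartheta)/12$.
3. *The extra factor of $\Delta$ in (b) is necessary.* There are bridgeless graphs with arbitrarily large $\Delta$ on which every $\rho$ has modulus at most $32/(\vartheta\Delta)^2$.

Sometimes $\rho$ is prescribed. Since $D$ is linear in the tree distribution, mixing in an $\varepsilon$ fraction of $\rho^\star$ guarantees a modulus of $\varepsilon\kappa(\rho^\star,\vartheta)$. If $\rho$ cannot be changed, it is enough to control the expected degrees of its trees.

**Proposition 3.** *Let $\rho_{\min}>0$ and $\Delta_\rho\triangleq\max_v\sum_{e\ni v}\rho_e$. If $(\Delta_\rho-1)\vartheta^2<1$, then*
$$\kappa(\rho,\vartheta)\ge\frac{\rho_{\min}}{8\Delta_\rho}\Big(1-\vartheta\sqrt{\Delta_\rho-1}\Big)^2 .$$

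Since $\Delta_\rho\le\Delta_T$, this covers the range $\vartheta<1/\Delta_T$ of [10]. For the uniform distribution on a vertex-transitive graph, $\Delta_\rho=2-2/n$, so every $\vartheta<1$ is allowed.

Finally, the contraction condition need not be checked, because it follows from a bound on the edge potentials. Define the *interaction strength*
$$\beta(\theta)\triangleq\tfrac14\max_{e,i,i',j,j'}\big|\theta_e(i,j)+\theta_e(i',j')-\theta_e(i,j')-\theta_e(i',j)\big|.$$
For an Ising model, this is the largest absolute coupling.

**Corollary 1.** *Let $G$ be 2-connected. For every $\theta$, the function $\theta\cdot\mu+H^{\rho^\star}(\mu)$ has a unique maximizer $\mu(\theta)\in\tilde{\mathcal M}$, and for all $\theta,\theta'$,*
$$\|\mu(\theta')-\mu(\theta)\|_2\le8\Delta\,e^{4\Delta\beta(\theta)}\,\|\theta'-\theta\|_2 .$$
*For bridgeless $G$, the same holds with $32\Delta^2$ in place of $8\Delta$.*

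Inference is thus stable at every positive temperature, uniformly in the number of variables, the number of labels and the node potentials.

## 4 Counting Numbers

Heskes [4] showed that $-H^{\mathbf c}$ is convex if there are nonnegative numbers $\alpha_v,\alpha_e,\alpha_{v,e}$ with
$$c_v=\alpha_v-\sum_{e\ni v}\alpha_{v,e},\qquad c_e=\alpha_e+\sum_{v\in e}\alpha_{v,e}.\tag{2}$$
The condition is also necessary, by [9, Theorem 2] and the weighted form of Hall's theorem used there. Any such $\mathbf c$ has an orientation, namely $w_{uv}=\alpha_{u,e}+\alpha_e/2$ for $e=\{u,v\}$, and $w_u=\alpha_u+\sum_{e\ni u}\alpha_e/2$.

Given an orientation, define, for nonnegative $a\in\mathbb R^{\mathcal V}$,
$$R(a)\triangleq\sum_vw_va_v^2+\sum_{(u,v)}w_{uv}(a_v-\vartheta a_u)_+^2,\qquad m\triangleq\min_{a\ge0,\ a\ne0}\frac{R(a)}{\sum_vd_va_v^2},\tag{3}$$
where $x_+\triangleq\max\{x,0\}$. Let $c_{\min}\triangleq\min_ec_e$.

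**Proposition 4.** *Suppose $\mathbf c$ satisfies Equation 2. For every orientation of $\mathbf c$ and every $\vartheta\in[0,1)$,*
$$\frac27\min\{m,c_{\min}\}\le\kappa(\mathbf c,\vartheta)\le\frac4{1-\vartheta^2}\min\{m,c_{\min}\}.$$
*Moreover,*
$$\kappa(\mathbf c,\vartheta)\ge\frac13\min_{e=\{u,v\}}\Big(2\alpha_e+(1-\vartheta)\min\{\alpha_{u,e},\alpha_{v,e}\}\Big).\tag{4}$$

The identity $(\sqrt x-\vartheta\sqrt y)_+^2=\sup_{0<z\le1}(1-z)(x-\vartheta^2y/z)$ shows that $R$ is convex in the variables $a_v^2$. Hence $m$ is the value of a convex program with $n$ variables, whatever the number of labels.

The term $\alpha_e$ in Equation 4 is the source of curvature used by London et al. [10, 11]. The second term gives a constant modulus at $\tilde{\mathcal M}_\vartheta$ even when every $\alpha_v$ and $\alpha_e$ is zero.

## 5 Conclusion

We have determined which bounded-degree graph families admit a tree-reweighted entropy with a constant modulus of convexity. The answer depends only on the bridges, and one explicit tree distribution succeeds whenever any does. Our results concern curvature and stability. They do not bound the distance to the true marginals, and $\rho^\star$ need not give the tightest bound on the log-partition function. How these goals trade off remains open.

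## A Proof of Proposition 1

Throughout, $\mu\in\tilde{\mathcal M}_\vartheta$ and $\nu\in\tilde{\mathcal M}$. We use Lemma 1, which is proved in Appendix B, together with two standard facts and four further lemmas.

**Fact 2** (Pinsker). *${\rm KL}(p\|q)\ge2\|p-q\|_{\rm TV}^2$.*

**Fact 3** (Dobrushin; see [6, Lemma 2.1]). *If any two rows of a Markov kernel $W$ are within total variation distance $\vartheta$, then $\|pW-qW\|_{\rm TV}\le\vartheta\|p-q\|_{\rm TV}$ for all distributions $p,q$.*

The first lemma is a single step of Marton's argument [12].

**Lemma 2.** *For $e=\{u,v\}$, we have $K_{v|u}\ge2(\delta_v-\vartheta\delta_u)_+^2$ and $\delta_e^2\le2\delta_u^2+K_{v|u}$.*

**Proof** Let $\eta(i,j)\triangleq\nu_u(i)\,\mu_e(Y_v=j\mid Y_u=i)$. Then ${\rm KL}(\nu_e\|\eta)=K_{v|u}$, so $\|\nu_e-\eta\|_{\rm TV}\le\sqrt{K_{v|u}/2}$. Also $\|\eta-\mu_e\|_{\rm TV}=\delta_u$, and by Fact 3 the second marginal of $\eta$ is within $\vartheta\delta_u$ of $\mu_v$. The triangle inequality gives
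$$\delta_v\le\vartheta\delta_u+\sqrt{K_{v|u}/2},\qquad\delta_e\le\delta_u+\sqrt{K_{v|u}/2}.$$
Both claims follow. ■

For distributions $p$ and $q$, the positive and negative parts of $p-q$ each have mass $\|p-q\|_{\rm TV}$. Hence
$$\|\nu-\mu\|_2^2\le2\sum_v\delta_v^2+2\sum_e\delta_e^2 .\tag{5}$$
Since $\delta_v\le\delta_e$ whenever $v\in e$, we also have
$$\sum_vd_v\delta_v^2\le2\sum_e\delta_e^2 .\tag{6}$$

**Lemma 3.** *If $\mathbf c$ has an orientation and $c_{\min}>0$, then*
$$\|\nu-\mu\|_2^2\le6\sum_vd_v\delta_v^2+4D/c_{\min}.$$

**Proof** Each edge has a direction $(u,v)$ with $w_{uv}\ge c_{\min}/2$. Apply the second inequality of Lemma 2 in that direction and sum over edges. By Equation 1, $\sum_e\delta_e^2\le2\sum_ud_u\delta_u^2+2D/c_{\min}$. Substitute this into Equation 5 and use $d_v\ge1$. ■

Upper bounds on the modulus come from binary pseudomarginals. The quadratic form below is a weighted version of the Bethe Hessian (cf. [16]).

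**Lemma 4.** *Suppose $\mathbf c$ has an orientation. For every nonzero $a\in\mathbb R^{\mathcal V}$ and every $r\in[0,\vartheta]^{\mathcal E}$,*
$$\kappa(\mathbf c,\vartheta)\le\frac{4Q_r(a)}{\sum_vd_va_v^2},\qquad Q_r(a)\triangleq\sum_vw_va_v^2+\sum_{(u,v)}w_{uv}\frac{(a_v-r_{\{u,v\}}a_u)^2}{1-r_{\{u,v\}}^2}.$$
*Also, $\kappa(\mathbf c,\vartheta)\le4c_{\min}$.*

**Proof** First let $k=2$, with labels $x,y\in\{\pm1\}$. For small $\varepsilon$, set
$$\mu_e(x,y)=\frac{1+r_exy}4,\qquad\nu_e(x,y)=\mu_e(x,y)+\frac{\varepsilon(a_ux+a_vy)}4 .$$
These are consistent with $\mu_v(x)=1/2$ and $\nu_v(x)=(1+\varepsilon a_vx)/2$. The contraction of $\mu_e$ is $r_e$, so $\mu\in\tilde{\mathcal M}_\vartheta$. The second-order expansion ${\rm KL}(q+z\|q)=\frac12\sum_iz_i^2/q_i+O(\|z\|^3)$ gives, up to $O(\varepsilon^3)$,
$$K_v=\frac{\varepsilon^2}2a_v^2,\qquad K_e=\frac{\varepsilon^2}2\cdot\frac{a_u^2+a_v^2-2r_ea_ua_v}{1-r_e^2},\qquad K_{v|u}=\frac{\varepsilon^2}2\cdot\frac{(a_v-r_ea_u)^2}{1-r_e^2}.$$
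Thus $2D=\varepsilon^2Q_r(a)+O(\varepsilon^3)$, while $\|\nu-\mu\|_2^2=\frac{\varepsilon^2}4\sum_v(d_v+2)a_v^2$. Letting $\varepsilon\to0$ proves the first bound.

For the second, take $\mu$ uniform and add $\varepsilon xy/4$ on a single edge $e$. Then $2D=c_e\varepsilon^2+O(\varepsilon^3)$ and $\|\nu-\mu\|_2^2=\varepsilon^2/4$.

For $k>2$, take a binary pair $\mu,\nu$. In both, split the label $-1$ into $k-1$ labels with probabilities $(1-(k-2)\tau,\tau,\dots,\tau)$, independently at the two ends of each edge. For small $\tau>0$, this preserves positivity, consistency, contraction and all divergences. As $\tau\to0$, the Euclidean distance tends to its binary value. ■

For the orientation given by rooted spanning trees, $w_v+\sum_uw_{uv}=1$ at every node $v$. In that case
$$Q_r(a)=\sum_va_v^2+\sum_{e=\{u,v\}}\rho_e\,\frac{r_e^2(a_u^2+a_v^2)-2r_ea_ua_v}{1-r_e^2}.\tag{7}$$

We now consider the bridges. If $v$ is the non-top endpoint of a bridge, let $p(v)$ be the other endpoint. Let $U$ be the set of all remaining nodes. Each component of the forest of bridges, isolated nodes included, contains exactly one node of $U$, and iterating $p$ leads to it. Define three matrices:

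- $M_{uv}\triangleq\vartheta^{\ell(u,v)}$;
- $(Pa)_v\triangleq a_{p(v)}$ for $v\notin U$, and $(Pa)_v\triangleq0$ for $v\in U$;
- $S$ is diagonal, with entry $1$ on $U$ and $1-\vartheta^2$ elsewhere.

**Lemma 5.** *$M=(I-\vartheta P)^{-1}S(I-\vartheta P)^{-\top}$. Consequently,*
$$a^\top M^{-1}a=\sum_{v\in U}a_v^2+\sum_{v\notin U}\frac{(a_v-\vartheta a_{p(v)})^2}{1-\vartheta^2},\qquad\Lambda=\max_{a\ne0}\frac{\sum_vd_va_v^2}{a^\top M^{-1}a}.$$

**Proof** The matrix $P$ is nilpotent, so $I-\vartheta P$ is invertible. Let $\xi$ be a standard Gaussian vector and $Z\triangleq(I-\vartheta P)^{-1}S^{1/2}\xi$. Then $Z_v=\xi_v$ on $U$, and $Z_v=\vartheta Z_{p(v)}+\sqrt{1-\vartheta^2}\,\xi_v$ elsewhere. Every $Z_v$ has variance 1, and different components of the forest are independent. Within a component, expanding $Z_u$ and $Z_v$ back to their nearest common ancestor gives covariance $\vartheta^{\ell(u,v)}$. This proves the factorization. Inverting it gives the first formula, and the second is the Rayleigh characterization of $\Lambda$. ■

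**Proof** [Proposition 1] Consider the orientation of $\rho^\star$. It has $w_o=1$, and $w_{p(v)v}=1$ for $v\notin U$. Let $\{u,v\}$ be an edge of a 2-connected block with top $s$, where $u$ is earlier than $v$. The outcome heads gives $w_{uv}\ge1/(2\Delta)$. If $u\ne s$, then $u\notin\{s,t\}$, and the outcome tails gives $w_{vu}\ge1/(2\Delta)$. Therefore $\rho^\star_{\min}\ge1/(2\Delta)$. By Lemma 1, every edge $e=\{u,v\}$ that avoids the top of its block satisfies
$$w_{uv}K_{v|u}+w_{vu}K_{u|v}\ge\frac{1-\vartheta}{2\Delta}\,\delta_e^2 .\tag{8}$$

*Part (a).* There is one block, and its top is $o$. The root and its incident edges contribute to Equation 1 at least
$$K_o+\frac1{2\Delta}\sum_{v:\{o,v\}\in\mathcal E}K_{v|o}\ \ge\ \frac1{2\Delta}\sum_{e\ni o}K_e\ \ge\ \frac1\Delta\sum_{e\ni o}\delta_e^2 .$$
Equation 8 covers all other edges, so $D\ge\frac{1-\vartheta}{2\Delta}\sum_e\delta_e^2$. Since all degrees are at least 2, Equations 5 and 6 give $\|\nu-\mu\|_2^2\le4\sum_e\delta_e^2$. This proves (a).

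*Part (b), lower bound.* Each $v\in U\setminus\{o\}$ is a non-top node of a 2-connected block. It has at least two neighbors in that block, so we can select an edge of the block that contains $v$ and avoids the top. No edge is selected more than twice.

In Equation 1, apply Fact 2 to the root, Equation 8 to the selected edges, and Lemma 2 to the bridges. This gives
$$D\ge2\delta_o^2+\frac{1-\vartheta}{4\Delta}\sum_{v\in U\setminus\{o\}}\delta_v^2+2\sum_{v\notin U}(\delta_v-\vartheta\delta_{p(v)})_+^2 .$$
Define $a_v\triangleq\delta_v$ on $U$, and recursively $a_v\triangleq\vartheta a_{p(v)}+(\delta_v-\vartheta\delta_{p(v)})_+$ elsewhere. By induction, $a_v\ge\delta_v$ for all $v$. Since $\frac{1-\vartheta}{4\Delta(1-\vartheta^2)}\le2$, Lemma 5 yields
$$D\ge\frac{1-\vartheta}{4\Delta}\,a^\top M^{-1}a\ge\frac{1-\vartheta}{4\Delta\Lambda}\sum_vd_v\delta_v^2 .$$
By Lemma 3 and $\Lambda\ge1$,
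$$\|\nu-\mu\|_2^2\le\Big(\frac{24\Delta\Lambda}{1-\vartheta}+8\Delta\Big)D\le\frac{32\Delta\Lambda}{1-\vartheta}\,D,$$
which is the lower bound.

*Part (b), upper bound.* Every tree distribution has $\rho_e=1$ on bridges. Take $r_e=\vartheta$ on bridges and $r_e=0$ elsewhere. In Equation 7, the bridge $\{p(v),v\}$ contributes $(a_v-\vartheta a_{p(v)})^2/(1-\vartheta^2)-a_v^2$, and the other edges contribute zero. Hence $Q_r(a)=a^\top M^{-1}a$. Lemmas 4 and 5 now give $\kappa(\rho,\vartheta)\le4/\Lambda$.

*Part (c).* Take $a\equiv1$ and $r\equiv\vartheta$. Since $\sum_e\rho_e=n-1$, Equation 7 gives
$$Q_r(a)=n-(n-1)\frac{2\vartheta}{1+\vartheta}=1+(n-1)\frac{1-\vartheta}{1+\vartheta}\le1+n(1-\vartheta).$$
Apply Lemma 4 with $\sum_vd_v=2|\mathcal E|$. ■

## B Proof of Lemma 1

We reduce the claim to the known relation between maximal correlation and the two-block Gibbs sampler (cf. [8]), which we prove for completeness. Norms and expectations in this appendix refer to $L^2(\mu_e)$. Let $\Pi_u$ and $\Pi_v$ denote conditional expectation given $Y_u$ and $Y_v$. Put $g\triangleq\sqrt{\nu_e/\mu_e}$ and $f\triangleq g-\mathbb Eg$, and note that $\|g\|=1$.

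For distributions $p$ and $q$, Jensen's inequality and $-\log x\ge1-x$ give
$${\rm KL}(p\|q)\ge-2\log\sum_j\sqrt{p_jq_j}\ge1-\Big(\sum_j\sqrt{p_jq_j}\Big)^2 .$$
Apply this to the conditional distributions given $Y_u=i$, and average over $\nu_u$:
$$K_{v|u}\ge1-\sum_{i:\nu_u(i)>0}\nu_u(i)\Big(\sum_j\sqrt{\nu_e(j\mid i)\mu_e(j\mid i)}\Big)^2=1-\|\Pi_ug\|^2=\|f\|^2-\|\Pi_uf\|^2 .$$
The same holds with $u$ and $v$ exchanged. With $A\triangleq\|\Pi_uf\|^2+\|\Pi_vf\|^2$, we obtain
$$K_{v|u}+K_{u|v}\ge2\|f\|^2-A.\tag{9}$$

To bound $A$, write ${\rm osc}$ for the maximum of a function minus its minimum. By Definition 2, ${\rm osc}(\Pi_v\phi)\le\vartheta\,{\rm osc}(\phi)$ for every function $\phi$ of $Y_u$, and symmetrically for functions of $Y_v$. On the centered functions of $Y_u$, the operator $\Pi_u\Pi_v$ is self-adjoint, with quadratic form $\|\Pi_v\phi\|^2$. Its eigenvectors have positive oscillation, so its eigenvalues are at most $\vartheta^2$. For centered $\phi(Y_u)$ and $\psi(Y_v)$, it follows that
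$$\langle\phi,\psi\rangle=\langle\Pi_v\phi,\psi\rangle\le\vartheta\|\phi\|\|\psi\|.$$
In particular, $\|\Pi_uf+\Pi_vf\|^2\le(1+\vartheta)A$. Therefore
$$A=\langle f,\Pi_uf+\Pi_vf\rangle\le\|f\|\sqrt{(1+\vartheta)A},$$
so $A\le(1+\vartheta)\|f\|^2$. The right side of Equation 9 is thus at least $(1-\vartheta)\|f\|^2$.

Finally, by Cauchy–Schwarz,
$$2\delta_e=\mathbb E\big[|g-1|(g+1)\big]\le\sqrt{(2-2\mathbb Eg)(2+2\mathbb Eg)}=2\|f\|.\qquad■$$

## C Proofs of Propositions 2 and 3

**Proof** [Proposition 2] Splitting a path of bridges after $i$ steps shows that $N_{i+j}\le N_iN_j$. By Fekete's lemma, $\gamma$ exists and $N_j\ge\gamma^j$ for all $j\ge1$. (If some $N_j$ vanishes, so do all later ones, and $\gamma=0$.) We have $\|M\|_2\le\Lambda\le\Delta\|M\|_2$. By Proposition 1(b), it therefore suffices to show that $\|M\|_2$ is bounded over $\mathcal G$ exactly when $\gamma\vartheta^2<1$.

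Suppose $\gamma\vartheta^2<1$. Each coordinate of $a$ is copied at most $N_j$ times in $P^ja$, so $\|P^j\|_2\le\sqrt{N_j}$, as in [13, Proposition 10]. By Lemma 5,
$$\|M\|_2\le\|(I-\vartheta P)^{-1}\|_2^2\le\Big(\sum_{j\ge0}\vartheta^j\sqrt{N_j}\Big)^2 .$$
The series converges by the root test, and it does not depend on $G$.

Conversely, suppose $\|M\|_2\le C$ throughout $\mathcal G$. Every column of $M$ then has 2-norm at most $C$, that is, $\sum_u\vartheta^{2\ell(v,u)}\le C^2$ for all $v$. If $\ell(v,u)=j$, there are $j+1$ nodes $z$ with $\ell(v,z)+\ell(z,u)=j$. Hence
$$(j+1)\,\vartheta^{2j}\,|\{u:\ell(v,u)=j\}|\le\sum_z\vartheta^{2\ell(v,z)}\sum_u\vartheta^{2\ell(z,u)}\le C^4 .$$
Maximizing over $G$ and $v$ gives $(j+1)(\gamma\vartheta^2)^j\le C^4$ for all $j\ge1$. This forces $\gamma\vartheta^2<1$. ■

For any orientation, Equation 1, Fact 2 and Lemma 2 give $D\ge2R(\delta)\ge2m\sum_vd_v\delta_v^2$, where $\delta=(\delta_v)_v$ and $R,m$ are as in Equation 3. When $m$ and $c_{\min}$ are positive, Lemma 3 then yields
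$$\|\nu-\mu\|_2^2\le\Big(\frac3m+\frac4{c_{\min}}\Big)D.\tag{10}$$

**Proof** [Proposition 3] Root the trees arbitrarily, and put $b\triangleq\Delta_\rho-1\ge0$. Since $w_v+\sum_uw_{uv}=1$ at every node,
$$\|a\|_2^2=\sum_vw_va_v^2+\sum_{(u,v)}w_{uv}a_v^2,\qquad\sum_vw_{uv}=\sum_{e\ni u}\rho_e-(1-w_u)\le b+w_u .$$
For $a\ge0$, use $a_v\le(a_v-\vartheta a_u)_+ +\vartheta a_u$ and Minkowski's inequality to get
$$\|a\|_2\le\sqrt{R(a)}+\vartheta\Big(\sum_u(b+w_u)a_u^2\Big)^{1/2}\le2\sqrt{R(a)}+\vartheta\sqrt b\,\|a\|_2 .$$
Thus $R(a)\ge\frac14(1-\vartheta\sqrt b)^2\|a\|_2^2$. Since $\Delta\le\Delta_\rho/\rho_{\min}$, it follows that
$$m\ge m_0\triangleq\frac{\rho_{\min}(1-\vartheta\sqrt b)^2}{4\Delta_\rho}.$$
As $m_0\le\rho_{\min}/4$, Equation 10 gives $\|\nu-\mu\|_2^2\le4D/m_0$. Hence $\kappa(\rho,\vartheta)\ge m_0/2$. ■

## D Proof of Corollary 1

We first show that the output of inference satisfies Definition 2. Positivity of the maximizer is known [3], and the hyperbolic tangent is Birkhoff's contraction coefficient [1].

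**Lemma 6.** *If $\rho_{\min}>0$, every maximizer of $\theta\cdot\mu+H^\rho(\mu)$ lies in $\tilde{\mathcal M}_\vartheta$ for $\vartheta=\tanh(\beta(\theta)/\rho_{\min})$.*

**Proof** Suppose that a maximizer $\mu$ has a zero entry in some $\mu_e$. Mix $\mu$ with the uniform pseudomarginals, giving them weight $\varepsilon$.

For a spanning tree $T$, the tree entropy of $\mu$ is the largest entropy of a joint distribution whose marginals on $T$ agree with $\mu$. Let $p_T$ attain it. After mixing, the tree entropy is at least $H((1-\varepsilon)p_T+\varepsilon\,{\rm unif})\ge H(p_T)$. If $T$ contains $e$, then $p_T$ has a zero entry, so the gain is $\Omega(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$. Such trees have positive probability, while $\theta\cdot\mu$ changes by $O(\varepsilon)$. This contradicts maximality, so $\mu$ is strictly positive.

Now perturb one $\mu_e$ by $+\varepsilon$ at $(i,j)$ and $(i',j')$, and by $-\varepsilon$ at $(i,j')$ and $(i',j)$. The node marginals do not change, so stationarity gives
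$$\rho_e\log\frac{\mu_e(i,j)\mu_e(i',j')}{\mu_e(i,j')\mu_e(i',j)}=\theta_e(i,j)+\theta_e(i',j')-\theta_e(i,j')-\theta_e(i',j).$$
Let $x\triangleq\beta(\theta)/\rho_{\min}$, and let $p$ and $q$ be the conditional distributions given $i$ and $i'$. Then $p_jq_{j'}\le e^{4x}p_{j'}q_j$. Sum over $j\in B$ and $j'\notin B$, where $B$ is a nonempty proper set of labels. This shows that the log-odds of $B$ under $p$ exceed those under $q$ by at most $4x$. With $\sigma$ the logistic function,
$$p(B)-q(B)\le\max_z\big[\sigma(z+4x)-\sigma(z)\big]=\sigma(2x)-\sigma(-2x)=\tanh x .$$
The other direction of the edge is symmetric. ■

**Proof** [Corollary 1] Let $F_\theta(\mu)\triangleq\theta\cdot\mu+H^{\rho^\star}(\mu)$. Let $\mu$ and $\nu$ maximize $F_\theta$ and $F_{\theta'}$; both exist by compactness. By Lemma 6 and $\rho^\star_{\min}\ge1/(2\Delta)$, we have $\mu\in\tilde{\mathcal M}_\vartheta$ for $\vartheta=\tanh(2\Delta\beta(\theta))$. Note that $1-\vartheta\ge e^{-4\Delta\beta(\theta)}$.

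Since $\mu$ is a stationary point in the relative interior, $F_\theta(\mu)-F_\theta(\nu)=D$. Adding $F_{\theta'}(\nu)-F_{\theta'}(\mu)\ge0$ gives
$$(\theta'-\theta)\cdot(\nu-\mu)\ge D\ge\tfrac12\kappa(\rho^\star,\vartheta)\|\nu-\mu\|_2^2 .$$
Cauchy–Schwarz and Proposition 1 give both bounds. Taking $\theta'=\theta$ proves uniqueness. ■

## E Proof of Proposition 4

The first lower bound follows from Equation 10. If $\min\{m,c_{\min}\}=0$, it follows from $D\ge0$.

For the upper bound, let $a\ge0$ attain $m$. On an edge $\{u,v\}$, the two functions
$$r\mapsto\frac{(a_v-ra_u)^2}{1-r^2}\qquad\text{and}\qquad r\mapsto\frac{(a_u-ra_v)^2}{1-r^2}$$
differ by the constant $a_v^2-a_u^2$. They therefore have a common minimizer $r_e\in[0,\vartheta]$. The minimum of the first is at most $(a_v-\vartheta a_u)_+^2/(1-\vartheta^2)$: take $r=\vartheta$ if $a_v\ge\vartheta a_u$, and $r=a_v/a_u$ otherwise. The symmetric bound holds for the second. Hence $Q_r(a)\le R(a)/(1-\vartheta^2)$, and Lemma 4 gives $\kappa(\mathbf c,\vartheta)\le4m/(1-\vartheta^2)$. The same lemma gives $\kappa(\mathbf c,\vartheta)\le4c_{\min}$.

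For Equation 4, substitute Equation 2 into $D$, and apply Fact 2 and Lemma 1:
$$\begin{aligned}D&=\sum_v\alpha_vK_v+\sum_{e=\{u,v\}}\big(\alpha_eK_e+\alpha_{u,e}K_{v|u}+\alpha_{v,e}K_{u|v}\big)\\&\ge\sum_{e=\{u,v\}}\big(2\alpha_e+(1-\vartheta)\min\{\alpha_{u,e},\alpha_{v,e}\}\big)\delta_e^2 .\end{aligned}$$
Equations 5 and 6 give $\|\nu-\mu\|_2^2\le6\sum_e\delta_e^2$, and the claim follows. ■

## F Verification of the Examples

We use the bound $\Lambda^2\ge\|M\|_2^2\ge\sum_u\vartheta^{2\ell(v,u)}$, which holds for every node $v$.

**Example 1.** Begin with one node. For $h\ge2$ rounds, attach to each node of the latest generation a triangle with two new nodes. The graph is bridgeless and has $\Delta=4$. Every spanning tree $T$ contains two edges of each triangle. In $T$, the $2^h$ nodes of the last generation therefore lie within distance $2h$ of the initial node. Viewed as a graph in its own right, $T$ has $\Lambda^2\ge(2\vartheta^4)^h$. By Proposition 1(b), its modulus is at most $4(2\vartheta^4)^{-h/2}$, which tends to zero for $\vartheta>2^{-1/4}$.

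**Example 2.** Let $B$ be the complete binary tree of depth $h\ge2$. Join its leaves in a cycle, and replace each of the $2^h$ new edges with a path of length $L$. The graph has $\Delta=3$. It is 2-connected: after any node is deleted, what remains of the cycle is connected, and every remaining node of $B$ has a downward path to it.

A spanning tree omits exactly $2^h$ edges, and at most one from each new path. Hence $L^{2^h}$ spanning trees contain $B$, and only $O_h(L^{2^h-1})$ do not. Under the uniform distribution, $\rho_e\to1$ for all edges of $B$ as $L\to\infty$.

In Equation 7, take $a$ supported on $B$, with $r=\vartheta$ on the edges of $B$ and $r=0$ elsewhere. As $L\to\infty$, $Q_r(a)$ tends to the form $a^\top M^{-1}a$ of the tree $B$, whose $\Lambda^2$ is at least $(2\vartheta^2)^h$. Lemmas 4 and 5 give
$$\limsup_{L\to\infty}\kappa(\rho,\vartheta)\le4(2\vartheta^2)^{-h/2}.$$
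For $\vartheta>2^{-1/2}$, this tends to zero as $h\to\infty$.

**Example 3.** For $q\ge3$, take the complete bipartite graph $K_{2,q}$, and attach $q$ triangles to each node of its larger side. The graph is bridgeless and has $\Delta=2q+2$. Let $a=1$ on the smaller side, $a=\vartheta$ on the larger side, and $a=0$ elsewhere. Let $r=\vartheta$ on the edges of $K_{2,q}$ and $r=0$ elsewhere.

In Equation 7, each edge of $K_{2,q}$ contributes $-\rho_e\vartheta^2$. Every spanning tree contains exactly $q+1$ of these edges, so for every $\rho$,
$$Q_r(a)=2+q\vartheta^2-(q+1)\vartheta^2\le2 .$$
Since $\sum_vd_va_v^2\ge q\Delta\vartheta^2\ge\Delta^2\vartheta^2/4$, Lemma 4 gives $\kappa(\rho,\vartheta)\le32/(\vartheta\Delta)^2$ for every $\vartheta\in(0,1)$. ■
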